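# When the relaxed gradient based iteration has a size-independent rate: a criterion for randomly perturbed coupled conjugate and transpose Sylvester matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed gradient based iterative (RGI) algorithm for coupled Sylvester matrix equations with an arbitrary fixed pattern of plain, conjugated, transposed and conjugate transposed terms, each with its own coefficient matrices. The *slack* of a system is the largest number of rows and columns that can be added to every unknown, and removed from every equation, while a unique solution remains possible. We show that it can be computed from the pattern and the matrix sizes by an integer recursion. Suppose that the sizes are at most $n$ and the slack is at least $\delta n$. Then every system with normalized coefficients has condition number at most $(2/\varepsilon)^C$ after a Gaussian perturbation of size $\varepsilon$ of its coefficients, except with exponentially small probability. The constant $C$ depends only on the pattern and on $\delta$, so the rate of the RGI algorithm does not depend on $n$. Conversely, for Gaussian coefficients with sizes comparable to $n$ and slack $o(n)$, with high probability no choice of relaxation factors gives such a rate.

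**Keywords:** coupled conjugate and transpose Sylvester matrix equations; relaxed gradient based iterative algorithm; unique solvability; smoothed analysis; quiver representations

## 1. Introduction

Gradient based iterations [2–4] solve large matrix equations without forming Kronecker products. Long, Cui, Huang and Wu [1] constructed the RGI algorithm for

$$\sum_{j=1}^{q}\big(A_{ij}Y_jB_{ij}+C_{ij}\overline{Y_j}D_{ij}+E_{ij}Y_j^TF_{ij}+G_{ij}Y_j^HH_{ij}\big)=M_i,\qquad 1\le i\le p,\tag{1}$$

where $Y_j\in\mathbb C^{r_j\times s_j}$ and $M_i\in\mathbb C^{m_i\times n_i}$. They assume a unique solution and express the convergence rate through the singular values of a large Kronecker matrix. For matrices of order $n$, one step costs $O(n^3)$ operations. This leaves two questions. For which sizes can the solution be unique? For which sizes does a bounded number of steps suffice?

We treat all systems

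$$\mathcal L(Y)_i:=\sum_{a:\ i(a)=i}A_a\,Y_{j(a)}^{\star_a}\,B_a=M_i,\qquad 1\le i\le p,\tag{2}$$

where each $Y^{\star_a}$ is one of $Y,\overline Y,Y^T,Y^H$. The list $\mathcal P$ of the $\ell$ triples $(i(a),j(a),\star_a)$ is the *pattern*. Every unknown and every equation is assumed to occur in it. The vector $\alpha=(r_j,s_j;m_i,n_i)$ of all sizes is the *format*.

Uniqueness criteria are known for one rectangular two-term equation and for square two-term systems [5–7]. For one multiterm equation without conjugates or transposes, Gesmundo, Lysikov and Steffan [8] found the generic rank for most sizes and conjectured it for the rest. These results do not bound the condition number.

Smoothed analysis does bound it for unstructured matrices [10]. In particular, Bürgisser and Cucker [11] obtained dimension-free bounds for perturbed matrices with a fixed proportion of extra rows. Their argument does not apply to (2), whose Kronecker matrix has about $n^4$ entries but only $O(n^2)$ parameters. Indeed, the analogous statement for (2) is false (Example 5.2).

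For sums of Kronecker products with centred Gaussian factors, Haagerup and Thorbjørnsen [12] bound the least singular value under quantitative row and column conditions on the other factors. The recent estimates in [13,14] concern square matrices in which one Kronecker factor has fixed size. To our knowledge, no earlier result decides the question for general patterns and formats.

Our answer uses one integer, the slack $\operatorname{sl}(\alpha)$ of Definition 2.1.

- If all sizes are at most $n$ and $\operatorname{sl}(\alpha)\ge\delta n$, then every system with normalized coefficients becomes well conditioned, with high probability, after a Gaussian perturbation of those coefficients. The bound is polynomial in the reciprocal of the perturbation size and independent of $n$ (Theorem 4.1). Thus one uniquely solvable example of a slightly harder format, however ill conditioned, controls all perturbed systems of the given format.
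- For Gaussian coefficients with sizes comparable to $n$, every choice of RGI parameters needs, with high probability, at least a constant times $(\operatorname{sl}(\alpha)/n+\log n/\sqrt n)^{-2}$ steps to halve the worst initial error (Theorem 4.2). For such sizes, slack proportional to $n$ is therefore necessary as well as sufficient (Corollary 4.1).
- A Hall-type formula determines the formats that allow a unique solution, and hence the slack (Theorem 3.1). It builds on Schofield's theory of general quiver representations [9].

Section 2 contains the definitions and probabilistic tools. Section 3 recalls the algorithm and treats uniqueness. Section 4 proves the convergence results, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tuple, and $\|\cdot\|_2$ for the operator norm. The map $\mathcal L$ is real linear. Its adjoint $\mathcal L^*$ refers to the inner product $\operatorname{Re}\sum_j\operatorname{tr}(Y_j^HY_j')$, and $\sigma_{\min}(\mathcal L)=\min_{\|Y\|=1}\|\mathcal L(Y)\|$. Positive constants $C,c$ may change from line to line.

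A *standard Gaussian* matrix $G$ has independent circular complex normal entries of variance one. If $G$ is $m\times b$ and $F$ is $L$-Lipschitz, then

$$\mathbb E\|G\|_2\le\sqrt2(\sqrt m+\sqrt b),\qquad \mathbb P\big(F(G)\ge\mathbb EF+x\big)\le e^{-x^2/L^2}\quad(x\ge0).\tag{3}$$

**Definition 2.1.** A format is *injective* if $\mathcal L$ is injective for at least one choice of coefficients. Let $\alpha[t]=(r_j+t,s_j+t;m_i-t,n_i-t)$. The *slack* $\operatorname{sl}(\alpha)$ of an injective format is the largest integer $t\ge0$ for which $\alpha[t]$ has nonnegative entries and is injective.

Shrinking the unknowns or enlarging the equations preserves injectivity.

**Definition 2.2.** An *$\varepsilon$-perturbed system at scale $n$*, where $0<\varepsilon\le1$, has coefficients

$$A_a=A_a^0+\varepsilon n^{-1/2}G_a,\qquad B_a=B_a^0+\varepsilon n^{-1/2}G_a'.$$

The *centres* $A_a^0,B_a^0$ are arbitrary fixed matrices of spectral norm at most one. The matrices $G_a,G_a'$ are independent and standard Gaussian. The system is called *Gaussian* if the centres vanish and $\varepsilon=1$.

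A quiver is a finite directed graph. A representation of dimension $\alpha$ assigns a matrix $X_e:\mathbb C^{\alpha_v}\to\mathbb C^{\alpha_w}$ to each arrow $e:v\to w$. Write $\beta\hookrightarrow\alpha$ if every such representation has subspaces $U_v$ of dimensions $\beta_v$ with $X_eU_v\subseteq U_w$ for all arrows. By compactness of Grassmannians, it suffices that a dense set of representations has them. Put

$$\langle\beta,\beta'\rangle=\sum_v\beta_v\beta'_v-\sum_{e:v\to w}\beta_v\beta'_w .$$

**Lemma 2.1** ([9, Theorems 3.3 and 5.4]). *For $0\le\beta\le\alpha$ the following are equivalent.*

*(a) $\beta\hookrightarrow\alpha$.*

*(b) For some, and hence for generic, representations $X',X''$ of dimensions $\beta,\alpha-\beta$, the map*
$$(\phi_v)_v\mapsto(\phi_wX_e'-X_e''\phi_v)_{e:v\to w},\qquad \phi_v\in\mathbb C^{(\alpha_v-\beta_v)\times\beta_v},$$
*is surjective.*

*(c) $\langle\beta',\alpha-\beta\rangle\ge0$ for all $\beta'\hookrightarrow\beta$.*

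Condition (c) computes the relation $\hookrightarrow$ recursively. The next lemma is a standard net estimate.

**Lemma 2.2.** *Let $L\ge1$, $0<\epsilon\le1$ and $b+h/2\le m\le Lh$. Let $S=S^0+\epsilon h^{-1/2}G$ be $m\times b$, with $\|S^0\|_2\le L$ and $G$ standard Gaussian. Then $\sigma_{\min}(S)\ge(\epsilon/2)^{C}$ with probability at least $1-2e^{-h}$, where $C=C(L)$.*

*Proof.* By (3), $\|S\|_2\le C$ except with probability $e^{-h}$. If also $\sigma_{\min}(S)\le t<1$, then $\|Sx\|\le Ct$ at some point of a $t$-net of the unit sphere. The net can be chosen with at most $(3/t)^{2b}$ points. For fixed $x$, the density of $Sx$ is at most $(h/\pi\epsilon^2)^m$, so $\mathbb P(\|Sx\|\le Ct)\le(Ct/\epsilon)^{2m}$. The union bound gives $(C/\epsilon)^{2Lh}t^h$, which is at most $e^{-h}$ for $t=(\epsilon/2)^C$ with $C$ large. ∎

For a complex linear map $U:\mathbb C^d\to\mathbb C^{m\times b}$ put

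$$\operatorname{pt}(U)=\sum_{l=1}^d(Ue_l)^H(Ue_l).$$

Call $U$ *$\tau$-spread* if $\|U\|_2\le1$ and $\|\operatorname{pt}(U)\|_2\le\tau$. Matrices act on the values of $U$ by left multiplication. If $U$ is $\tau$-spread and $\|S\|_2\le1$, then $SU$ is $\tau$-spread.

The noncommutative Khintchine inequality would give the next bound with an extra factor $\sqrt{\log d}$, which we cannot afford. We remove it using creation and annihilation operators. This approach to matrix concentration is developed in [15].

**Lemma 2.3.** *Let $U:\mathbb C^d\to\mathbb C^{m\times b}$ and $U':\mathbb C^d\to\mathbb C^{m'\times b}$ be $\tau$-spread, with $1\le d\le\tau^2$. For a standard Gaussian $m'\times m$ matrix $G$,*
$$\mathbb E\|U'^HGU\|_2\le C\sqrt\tau,$$
*where $C$ is absolute.*

*Proof.* By the triangle inequality we may take $G=(g_{uv})$ real with standard normal entries. Let $U_v:\mathbb C^d\to\mathbb C^b$ give the transposed $v$th row of $U$, and define $U'_u$ likewise. Then $\sum_vU_vU_v^H=\overline{\operatorname{pt}(U)}$ and

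$$X:=U'^HGU=\sum_{u,v}g_{uv}U_u'^HU_v .$$

On polynomials in Gaussian $L^2$, multiplication by $g_{uv}$ equals $\partial_{uv}+\partial_{uv}^*$. For $\mathbb C^d$-valued polynomials $f$ define

$$(\mathcal Df)_u=\sum_vU_v\partial_{uv}f,\qquad(\mathcal D'f)_v=\sum_uU_u'\partial_{uv}f .$$

Multiplication by $X$ is then $U'^H\mathcal D+\mathcal D'^*U$. The commutation relations give

$$(\mathcal D\mathcal D^*F)_u=\overline{\operatorname{pt}(U)}F_u+\sum_{u',v,v'}U_vU_{v'}^H\,\partial^*_{u'v'}\partial_{uv}F_{u'}.\tag{4}$$

Identify the $k$th Hermite chaos with the symmetric tensors in $(\mathbb C^{m'}\otimes\mathbb C^m)^{\otimes k}$. There the last term of (4) is the restriction of $\sum_{l=1}^kT_l$, where $T_l=S_l\otimes\Gamma_l$. Here $S_l$ swaps the factor indexed by $u$ with the $l$th copy of $\mathbb C^{m'}$. The operator $\Gamma_l$ is the Hermitian matrix

$$\Gamma=\sum_{v,v'}e_{v'}e_v^T\otimes U_vU_{v'}^H,$$

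acting on the $l$th copy of $\mathbb C^m$ and on $\mathbb C^b$.

The partial trace of $\Gamma^2$ over $\mathbb C^m$ is $R=\sum_vU_v(U^HU)U_v^H$. It satisfies $0\preceq R\preceq\tau I$ and $\operatorname{tr}R\le d$. Hence $\|T_l\|_2\le\|\Gamma\|\le\sqrt d$. For $l\ne l'$, taking the trace on $\mathbb C^m\otimes\mathbb C^m\otimes\mathbb C^b$ gives

$$\|T_lT_{l'}\|_2^2\le\operatorname{tr}(\Gamma_l^2\Gamma_{l'}^2)=\operatorname{tr}R^2\le\tau d.$$

The $T_l$ are Hermitian, so the Cotlar–Stein inequality yields

$$\Big\|\sum_lT_l\Big\|_2\le\max_l\sum_{l'}\|T_lT_{l'}\|_2^{1/2}\le\sqrt d+k(\tau d)^{1/4}.$$

Let $\kappa=\lceil\log(2d)\rceil$. On polynomials of degree at most $\kappa$, the operator (4) has norm at most $2\tau+\kappa\tau^{3/4}\le C\tau$. The same holds for $\mathcal D'\mathcal D'^*$. Thus multiplication by $X$ or $X^H$ increases the $L^2$ norm of a polynomial of degree below $\kappa$ by a factor at most $C\sqrt\tau$.

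Apply $X,X^H,X,\dots$, with $\kappa$ factors in all, to each constant function $e_l$. Summing the squared norms gives $\mathbb E\operatorname{tr}(X^HX)^\kappa\le d(C\tau)^\kappa$. Taking the $2\kappa$th root proves the lemma. ∎

A matrix $S$ with few rows cannot be injective on every small space of matrices, since $Sxy^T=0$ whenever $Sx=0$. The following lemma shows that a few exceptional directions $y$ are the only obstruction. Its rescaling step is a regularized form of operator scaling [16].

**Lemma 2.4.** *For every $L\ge1$ there is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $m\le Lh$, $\lambda>0$ and $S^0\in\mathbb C^{h\times m}$. Let $K\subseteq\mathbb C^{m\times b}$ be a complex subspace of dimension at most $\eta h^2$. Then there is a deterministic orthogonal projector $\Pi$ of corank at most $2\sqrt\eta\,h$ such that, for standard Gaussian $G$, with probability at least $1-e^{-h/16}$,*

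$$\|Z\Pi\|\le3\|(S^0+h^{-1/2}G)Z\|+2\lambda\|Z\|\qquad\text{for all }Z\in K.$$

*Proof.* Assume $d=\dim K\ge1$ and put $\tau=\sqrt\eta\,h$. Choose an isometry $x\mapsto Z_x$ from $\mathbb C^d$ onto $K$, and set $\widetilde Z_x=\binom{S^0Z_x}{Z_x}$. For a positive definite $b\times b$ matrix $W$, define $N_W$ by

$$x^HN_Wx=\operatorname{tr}(\widetilde Z_xW\widetilde Z_x^H)+\lambda^2\|x\|^2.$$

Since $N_W\succeq\lambda^2I$, the function

$$\log\det N_W+\tau(\operatorname{tr}W-\log\det W)$$

attains its minimum. Fix a minimizer and let $Uy=\widetilde Z_xW^{1/2}$, where $x=N_W^{-1/2}y$. Then $\|U\|_2\le1$, and the vanishing of the derivative says that

$$\operatorname{pt}(U)=\tau(I-W).$$

Consequently $W\preceq I$, the map $U$ is $\tau$-spread, and $\operatorname{tr}(I-W)\le d/\tau$. Let $\Pi$ be the spectral projector of $W$ for the eigenvalues at least $1/2$. Its corank is at most $2d/\tau\le2\sqrt\eta\,h$.

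Write $U=\binom{U_1}{U_2}$, $S=h^{-1/2}G$ and $\Phi=U_1+SU_2$. Then

$$\Phi^H\Phi-U^HU=U_1^HSU_2+U_2^HS^HU_1+U_2^H(S^HS-I)U_2.$$

By Lemma 2.3, the first two terms have expected norm at most $C\eta^{1/4}$. For the third, let $S'$ be an independent copy of $S$. Jensen's inequality allows us to replace $I$ by $S'^HS'$. The rotation $(S,S')\mapsto(S+S',S-S')/\sqrt2$ then bounds the expected norm by

$$2\,\mathbb E\|(S'U_2)^HSU_2\|_2\le C\eta^{1/4}\,\mathbb E\|S'\|_2\le C\sqrt L\,\eta^{1/4},$$

where Lemma 2.3 is applied conditionally on $S'$. Choose $\eta_0$ so that $\mathbb E\|\Phi^H\Phi-U^HU\|_2\le1/16$.

The function $\max_{\|y\|=1}(\|Uy\|-\|\Phi y\|)$ of $G$ now has mean at most $1/4$ and is $h^{-1/2}$-Lipschitz. By (3), it is at most $1/2$ with the stated probability. On this event let $Z=Z_x$ and $y=N_W^{1/2}x$. Since $\|y\|\le\|Uy\|+\lambda\|Z\|$,

$$\|(S^0+S)Z\|\ge\|\Phi y\|\ge\tfrac12\|Uy\|-\tfrac\lambda2\|Z\|\ge\tfrac1{2\sqrt2}\|Z\Pi\|-\tfrac\lambda2\|Z\|.\qquad∎$$

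## 3. The RGI algorithm and the injective formats

Combining the four partial updates of [1, Algorithm 1] gives the following iteration, which makes sense for every pattern.

**Algorithm 1 (RGI).** Choose $\mu>0$ and $\omega_j\in(0,1)$. Let $\Omega$ multiply $Y_j$ by $\omega_j(1-\omega_j)/4$. From any $Y(0)$, compute

$$Y(k+1)=Y(k)+\mu\,\Omega\mathcal L^*\big(M-\mathcal L(Y(k))\big).$$

If $\mathcal L$ is injective, (2) has a unique least squares solution $Y^*$, which is the exact solution when (2) is consistent. Each step multiplies the error $Y(k)-Y^*$ by $I-\mu\Omega\mathcal L^*\mathcal L$. We denote the spectral radius of this map by $\rho(\mu,\omega)$.

To decide injectivity, attach a quiver to the pattern. Unknown $j$ gives sources $j_L,j_R$ of dimensions $r_j,s_j$. Equation $i$ gives sinks $i^L,i^R$ of dimensions $m_i,n_i$. Each term gives two arrows:

| Term | Arrow carrying $A_a$ | Arrow carrying $B_a^T$ |
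|---|---|---|
| $Y_j$ or $\overline{Y_j}$ | $j_L\to i^L$ | $j_R\to i^R$ |
| $Y_j^T$ or $Y_j^H$ | $j_R\to i^L$ | $j_L\to i^R$ |

Formats are thus dimension vectors, and coefficient tuples are representations $X=(X_e)$. An arrow is *conjugated* if its term contains $\overline{Y_j}$ or $Y_j^H$. The relation $\hookrightarrow$ ignores this label. Put

$$\chi(\alpha)=\sum_jr_js_j-\sum_im_in_i.$$

Let $2\nu(\alpha)$ be the least possible real dimension of $\ker\mathcal L$. It is attained outside a proper real algebraic set of coefficients.

**Theorem 3.1.** *For every pattern and format,*
$$\nu(\alpha)=\max_{\beta\hookrightarrow\alpha}\chi(\beta).$$
*In particular, $\alpha$ is injective if and only if $\chi(\beta)\le0$ for all $\beta\hookrightarrow\alpha$. If $h\alpha$ is injective for some integer $h\ge1$, then so is $\alpha$.*

*Proof.* Call subspaces $(U_v)$ *invariant* if $X_eU_v\subseteq U_w$ on the unconjugated arrows and $X_e\overline{U_v}\subseteq U_w$ on the conjugated ones. In that case $\mathcal L$ maps $\bigoplus_jU_{j_L}\otimes U_{j_R}$ into $\bigoplus_iU_{i^L}\otimes U_{i^R}$. So invariant subspaces of dimension vector $\beta$ force

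$$\dim_{\mathbb R}\ker\mathcal L\ge2\chi(\beta).\tag{5}$$

We write

$$\mathcal L(Y)_i=\mathbf A_i\mathbf Y_i\mathbf B_i,\tag{6}$$

where $\mathbf A_i$ is the block row of the $A_a$ in equation $i$, $\mathbf B_i$ is the block column of the $B_a$, and $\mathbf Y_i=\operatorname{diag}(Y_{j(a)}^{\star_a})$.

*Step 1: a dimension count.* In Steps 1 and 2 assume that no arrow is conjugated. The count follows the idea of [9, Section 5]. Let $\mathcal R$ be the coefficient space and let $\mathcal Z=\{(X,Y):\mathcal L(Y)=0\}$. Over the coefficients of minimal nullity, $\mathcal Z$ is a vector bundle of complex dimension $\dim\mathcal R+\nu(\alpha)$. On a dense open subset $\mathcal Z'$ of this bundle, the ranks

$$k_j=\operatorname{rank}Y_j,\qquad u_i=\operatorname{rank}\mathbf A_i\mathbf Y_i,\qquad v_i=\operatorname{rank}\mathbf Y_i\mathbf B_i$$

are constant. The ranges of $Y_j$, $Y_j^T$, $\mathbf A_i\mathbf Y_i$ and $(\mathbf Y_i\mathbf B_i)^T$ are invariant. Hence $\beta=(k_j,k_j;u_i,v_i)\hookrightarrow\alpha$.

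Fix $Y$ and a rank factorization $\mathbf Y_i=P_iQ_i$, of inner dimension $R_i=\sum_{i(a)=i}k_{j(a)}$. The pair $(\widehat A,\widehat B)=(\mathbf A_iP_i,Q_i\mathbf B_i)$ depends linearly and surjectively on the coefficients of equation $i$. That equation reads $\widehat A\widehat B=0$.

Suppose $u_i+v_i<R_i$ and $u_i<m_i$. Then an arbitrarily small rank-one change raises the rank of $\widehat A$ and keeps the product zero. This is impossible because $\mathcal Z'$ is open in $\mathcal Z$. The same argument applies to $\widehat B$. Therefore

$$u_i+v_i=R_i\quad\text{or}\quad(u_i,v_i)=(m_i,n_i).\tag{7}$$

The pairs with ranks $u_i,v_i$ and product zero form a manifold of codimension

$$(m_i-u_i)(R_i-u_i)+u_in_i+(R_i-u_i-v_i)(n_i-v_i).$$

In both cases of (7), this equals $m_in_i-(m_i-u_i)(n_i-v_i)$. The matrices $Y_j$ of rank $k_j$ form a manifold of dimension $r_js_j-(r_j-k_j)(s_j-k_j)$. The set $\mathcal Z'$ is open in the stratum of $\mathcal Z$ with these ranks, so comparing dimensions gives

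$$\nu(\alpha)=\chi(\alpha)-\chi(\alpha-\beta).\tag{8}$$

*Step 2: duality.* The transpose of $\mathcal L$ is again of the form (2), with unknowns and equations interchanged. Its arrows are reversed and carry $X_e^T$. Its quadratic form is $-\chi$, and its generic nullity is $\nu(\alpha)-\chi(\alpha)$. Applied to this system, (8) gives $\nu(\alpha)=\chi(\alpha-\beta')$, where $\beta'\hookrightarrow\alpha$ for the reversed quiver. Taking annihilators shows that $\alpha-\beta'\hookrightarrow\alpha$ for the original quiver. Together with (5), this proves the formula without conjugation.

*Step 3: conjugation.* Let $\nu_0$ be the value of $\nu$ after all conjugations are erased. For real coefficients, $\mathcal L$ acts on $\operatorname{Re}Y$ as the erased system. It acts on $\operatorname{Im}Y$ as the erased system with the signs of the conjugated terms reversed. Both have nullity $\nu_0$ for generic real coefficients, so $\nu\le\nu_0$.

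Conversely, let $\beta\hookrightarrow\alpha$ and choose generic real $X',X''$ in Lemma 2.1(b). The same splitting shows that the map there remains surjective when $X_e''\phi_v$ is replaced by $X_e''\overline{\phi_v}$ on conjugated arrows. Consider the tuples

$$X_e=g_wT_e\widetilde g_v^{\,-1},\qquad g_v=\begin{pmatrix}I&0\\\phi_v&I\end{pmatrix}.$$

Here $T_e$ is block upper triangular, and $\widetilde g_v$ means $\overline{g_v}$ on conjugated arrows and $g_v$ otherwise. The derivative of $(\phi,T)\mapsto X$ at $(0,X'\oplus X'')$ is surjective, so these tuples contain an open set. Each has the invariant subspaces $g_v(\mathbb C^{\beta_v}\oplus0)$. By (5), $\nu\ge\chi(\beta)$, and hence $\nu=\nu_0$.

Finally, taking direct sums in Lemma 2.1(b) shows that $\beta\hookrightarrow\alpha$ implies $h\beta\hookrightarrow h\alpha$. Thus $\nu(h\alpha)\ge h^2\nu(\alpha)$, which gives the last assertion. ∎

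**Corollary 3.1.** *Consider Equation (1) with positive sizes. If no equation size exceeds twice the smallest unknown size, then $\alpha$ is injective if and only if $\chi(\alpha)\le0$.*

*Proof.* Necessity is clear. By Step 3 we may erase the conjugations and use (7) and (8), with $R_i=4\sum_jk_j$. Let $x$ be the largest of the ratios $k_j/r_j$ and $k_j/s_j$. Both cases of (7) give $u_i/m_i+v_i/n_i\ge2x$. Therefore

$$(1-u_i/m_i)(1-v_i/n_i)\le(1-x)^2\le(1-k_j/r_j)(1-k_j/s_j).$$

Now (8) gives $\nu(\alpha)\le(1-(1-x)^2)\chi(\alpha)$. ∎

## 4. Convergence analysis of the RGI algorithm

We first show that injectivity of a fixed format limits the number of small singular values in its multiples. The passage from a determinant bound to such a count is familiar from Lück's approximation theorem [17].

**Lemma 4.1.** *Let $\beta$ be an injective format with positive entries. Consider an $\epsilon$-perturbed system of format $h\beta$ at scale $h$, and let $0<\eta<1$. With probability at least $1-Ce^{-h}$, at most $\eta h^2$ singular values of $\mathcal L$ are smaller than $(\epsilon/2)^{C/\eta}$. Here $C=C(\mathcal P,\beta)$.*

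*Proof.* Choose generic coefficients $X^*$ of format $\beta$. Their operator $\mathcal L_+$ is injective, and so is the operator $\mathcal L_-$ obtained by negating the terms with $Y^T$ or $Y^H$. Expand the $h\times h$ blocks of the unknowns in a real orthonormal basis of symmetric and skew-symmetric matrices. This splits the operator with coefficients $X^*\otimes I_h$ into an orthogonal sum of copies of $\mathcal L_\pm$.

The operator is bilinear in the left and right coefficients. After multiplying $X^*$ by a large constant, the coefficients $X^0+X^*\otimes I_h$ therefore give $\sigma_{\min}\ge1$ for every $h$ and all centres $X^0$.

Each $h\times h$ block of the noise $h^{-1/2}G$ equals $(\Theta+\mathrm i\Theta')/\sqrt2$, where $\Theta,\Theta'$ are independent GUE matrices of entry variance $1/h$. Write each GUE matrix as $V\operatorname{diag}(x)V^H$, with $V$ Haar distributed and independent of the unordered eigenvalues. Condition on all the $V$. Then

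$$f(x)=\det(\mathcal L^*\mathcal L)$$

is a polynomial in $J$ real eigenvalues, where $h\le J\le Ch$.

Each variable enters one coefficient through a rank-one matrix, and so enters $\mathcal L$ through a map of rank $O(h)$. By the Cauchy–Binet formula, $f$ has degree at most $D=Ch$ in each variable. Making every GUE matrix a suitable multiple of $I_h$ produces the coefficients $X^0+X^*\otimes I_h$, whatever the $V$ are. Hence $f(t)\ge1$ at a point $t$ with $|t_l|\le C/\epsilon$.

The eigenvalue density of one GUE matrix is $\det[K(x_l,x_{l'})]/h!$. Here $K$ is the projection kernel onto the functions $\psi=P(x)e^{-hx^2/4}$ with $\deg P<h$ [18, Chapter 3]. By Hadamard's inequality, this density is at most $e^h\prod_l\varrho(x_l)$, where $\varrho(x)=K(x,x)/h$ is a probability density with second moment one.

On these functions, $-d^2/dx^2+h^2x^2/4$ has eigenvalues below $h^2$. Thus $|\psi(x)|^2\le\|\psi\|_{L^2}\|\psi'\|_{L^2}\le h\|\psi\|_{L^2}^2$, which shows that $\varrho\le1$.

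For $x\sim\varrho$ and $z\in\mathbb C$ it follows that $\mathbb E|x-z|^{-2/3}\le7$. By Hölder's inequality,

$$\mathbb E\Big|\frac{t_l-z}{x-z}\Big|^{1/2}\le1+7^{3/4}\big(\mathbb E|t_l-x|^2\big)^{1/4}\le\Lambda:=C\epsilon^{-1/2}.$$

Factoring a polynomial $P$ of degree at most $D$ and using Hölder's inequality again gives

$$\mathbb E|P(x)|^{-1/(2D)}\le\Lambda|P(t_l)|^{-1/(2D)}.$$

Apply this successively to the $J$ variables and use the density bound. We get $\mathbb Ef^{-1/(2D)}\le(e\Lambda)^J$. By Markov's inequality, $f\ge(\epsilon/2)^{Ch^2}$ except with probability $e^{-J}$.

Except with probability $Ce^{-h}$, all of the $O(h^2)$ singular values are at most $C$. If more than $\eta h^2$ of them are below $\lambda<1$, then $f\le\lambda^{2\eta h^2}2^{Ch^2}$. Comparing the two bounds proves the lemma. ∎

**Theorem 4.1.** *Fix a pattern $\mathcal P$ and $\delta\in(0,1]$. There are $C,c>0$, depending only on $\mathcal P$ and $\delta$, with the following property. Let $\alpha$ be an injective format with entries in $[1,n]$ and $\operatorname{sl}(\alpha)\ge\delta n$. Every $\varepsilon$-perturbed system of format $\alpha$ at scale $n$ satisfies*

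$$\|\mathcal L\|_2\le25\ell,\qquad\sigma_{\min}(\mathcal L)\ge(\varepsilon/2)^C\tag{9}$$

*with probability at least $1-Ce^{-cn}$. On this event, Algorithm 1 with $\omega_j=1/2$ and $\mu=16/(25\ell)^2$ satisfies*

$$\|Y(k)-Y^*\|\le\big(1-(\varepsilon/2)^C\big)^k\|Y(0)-Y^*\|\tag{10}$$

*for every right-hand side and every initial value.*

*Proof.* We may assume that $n$ is large. Every exceptional event below has probability at most $Ce^{-cn}$. By (3), outside one such event all coefficients have spectral norm at most $5$, so $\|\mathcal L\|_2\le25\ell$.

Put $h=\lfloor\delta n/2\rfloor\ge\delta n/4$, $\epsilon=\varepsilon\sqrt{h/n}$ and $L=4\ell/\delta$. The system is $\epsilon$-perturbed at scale $h$. Fix $\eta\le\eta_0(L)$ with $2\ell^2\sqrt\eta\le1/2$.

Define $\beta_v=\lceil\alpha_v/h\rceil+1$ at sources and $\beta_w=\lfloor\alpha_w/h\rfloor-1$ at sinks. These numbers are positive, and

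$$\alpha_v+h\le h\beta_v\le\alpha_v+2h,\qquad\alpha_w-2h\le h\beta_w\le\alpha_w-h.$$

Since $\alpha[2h]$ is injective, so is $h\beta$. By Theorem 3.1, $\beta$ is injective. Its entries are at most $4/\delta+2$, so only finitely many $\beta$ occur and the constant of Lemma 4.1 is uniform.

In (6), let $\mathbf A_i^{(1)}$ consist of the first $h\beta_{i^L}$ rows of $\mathbf A_i$, and $\mathbf A_i^{(2)}$ of the next $h$ rows. Let $\mathbf B_i^{(1)}$ consist of the first $h\beta_{i^R}$ columns of $\mathbf B_i$, and $\mathbf B_i^{(2)}$ of the next $h$ columns. The four matrices

$$\mathcal L^{xy}(Y)_i=\mathbf A_i^{(x)}\mathbf Y_i\mathbf B_i^{(y)},\qquad x,y\in\{1,2\},$$

are submatrices of $\mathcal L(Y)_i$. We use them in turn.

*Step 1: the leading block leaves a small subspace.* Pad the centres with zeros and the noise with fresh Gaussian entries. This exhibits $\mathcal L^{11}$ as the restriction to a subspace of an $\epsilon$-perturbed system of format $h\beta$. Let $K$ be the real span of the right singular vectors of $\mathcal L^{11}$ with singular values below $t_1=(\epsilon/2)^{C/\eta}$. By Lemma 4.1 and the min–max principle, outside an exceptional event,

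$$\dim_{\mathbb R}K\le\eta h^2.\tag{11}$$

*Step 2: one-sided products determine the unknowns.* Let $X_e^{(1)}$ be the first $h\beta_w$ rows of the matrix on $e:v\to w$. For each source $v$, let $T_v$ be the block column of the $X_e^{(1)}$ leaving $v$, with the blocks on conjugated arrows conjugated.

We have $\sum_{e:v\to w}\beta_w\ge\beta_v$. Otherwise, for any coefficients of format $\beta$, the analogous block column would have a null vector $x$. A matrix $xy^T$ or $yx^T$ would then give a nonzero kernel element, although $\beta$ is injective.

So $T_v$ has $\alpha_v$ columns and at least $\alpha_v+h$ rows. By Lemma 2.2, outside an exceptional event,

$$\sigma_{\min}(T_v)\ge t_2:=(\epsilon/2)^C\quad\text{for all sources }v.\tag{12}$$

From now on, condition on all $\mathbf A_i^{(1)},\mathbf B_i^{(1)}$, subject to (11) and (12).

*Step 3: the off-diagonal blocks force a small support.* Write $Y_{j_L}=Y_j$ and $Y_{j_R}=Y_j^T$, and put

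$$Z_{i^L}(Y)=\mathbf A_i^{(1)}\mathbf Y_i,\qquad Z_{i^R}(Y)=(\mathbf Y_i\mathbf B_i^{(1)})^T.$$

Then $Z_w(Y)$ is the block row of the matrices $X_e^{(1)}Y_v$ over the arrows $e:v\to w$, with $\overline{Y_v}$ in place of $Y_v$ on conjugated arrows.

Apply Lemma 2.4 to the complex span of $\{Z_w(Y)^T:Y\in K\}$. For $w=i^R$, take the random matrix to be $\mathbf A_i^{(2)}/\epsilon$. For $w=i^L$, take $(\mathbf B_i^{(2)})^T/\epsilon$. The resulting products are $\mathcal L^{21}(Y)_i/\epsilon$ and $\mathcal L^{12}(Y)_i^T/\epsilon$. We obtain projectors $\Pi_w$ of corank at most $2\sqrt\eta\,h$ such that, outside an exceptional event,

$$\|\Pi_wZ_w(Y)\|\le C\Delta(Y)\quad(Y\in K),\qquad\Delta(Y):=\epsilon^{-1}\|\mathcal L(Y)\|+\lambda\|Y\|.$$

The deterministic number $\lambda>0$ is chosen in Step 4.

Let $\widehat\Pi_v$ be block diagonal, with one block $\Pi_w$ for each arrow $v\to w$, conjugated on conjugated arrows. Then $\|\widehat\Pi_vT_vY_v\|\le C\Delta(Y)$. Put $U_v=T_v^\dagger\ker\widehat\Pi_v$, where $\dagger$ denotes the pseudoinverse. Then $\dim U_v\le2\ell\sqrt\eta\,h$. In the identity

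$$Y_v=T_v^\dagger\widehat\Pi_vT_vY_v+T_v^\dagger(I-\widehat\Pi_v)T_vY_v,$$

the first summand has norm at most $Ct_2^{-1}\Delta(Y)$, and the second has its columns in $U_v$. Let $\widehat Y_j$ be the orthogonal projection of $Y_j$ onto $U_{j_L}\otimes U_{j_R}$. It follows that

$$\|Y-\widehat Y\|\le Ct_2^{-1}\Delta(Y)\qquad(Y\in K).\tag{13}$$

*Step 4: the corner block controls this support.* The spaces $U_v$ do not depend on the noise in $\mathbf A_i^{(2)}$ and $\mathbf B_i^{(2)}$. The columns of $\widehat{\mathbf Y}_i$ lie in a fixed space of dimension at most $2\ell^2\sqrt\eta\,h\le h/2$. The same is true of its rows. Apply Lemma 2.2 to the restrictions of $\mathbf A_i^{(2)}$ and $(\mathbf B_i^{(2)})^T$ to these spaces. Outside an exceptional event,

$$\|\mathcal L^{22}(\widehat Y)\|\ge t_2^2\|\widehat Y\|.$$

Together with (13), this gives $\|Y\|\le C_0t_2^{-3}\Delta(Y)$ on $K$, with $C_0$ independent of $\lambda$. Choose $\lambda=t_2^3/(2C_0)$. Then

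$$\|\mathcal L(Y)\|\ge t_3\|Y\|\quad(Y\in K),\qquad t_3=\epsilon t_2^3/(2C_0).$$

*Step 5: conclusion.* Write an arbitrary $Y$ as $Y'+Y''$ with $Y'\in K$ and $Y''\perp K$. By the definition of $K$,

$$\|Y''\|\le t_1^{-1}\|\mathcal L^{11}(Y)\|\le t_1^{-1}\|\mathcal L(Y)\|.$$

By Step 4, $\|Y'\|\le t_3^{-1}(\|\mathcal L(Y)\|+25\ell\|Y''\|)$. Hence $\sigma_{\min}(\mathcal L)\ge ct_1t_3$, which proves (9). For the stated parameters the iteration map is $I-\mathcal L^*\mathcal L/(25\ell)^2$. This gives (10) after enlarging $C$. ∎

For fixed $\mathcal P,\delta,\varepsilon$, reducing the error by a factor $\xi\le1/2$ therefore costs $O(n^3\log(1/\xi))$ operations. The unperturbed system may be singular.

For the converse, we show that a gap below the singular values persists when the format is made harder. The proof treats expected traces as polynomials in the matrix sizes. This idea is adapted from the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [19], who interpolate in the reciprocal of the dimension.

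**Theorem 4.2.** *Fix $\mathcal P$ and $\gamma\in(0,1]$. Let $n\ge2$, let $\alpha$ be an injective format with entries in $[\gamma n,n]$, and put*

$$\theta=\frac{\operatorname{sl}(\alpha)}n+\frac{\log n}{\sqrt n}.$$

*With probability at least $1-C/n$, the Gaussian system of format $\alpha$ at scale $n$ satisfies*

$$\sigma_{\min}(\mathcal L)\le C\theta,\qquad\inf_{\mu,\omega}\rho(\mu,\omega)\ge1-C\theta^2,$$

*where $C=C(\mathcal P,\gamma)$.*

*Proof.* Assume that $n$ is large and put $T=\lfloor\gamma n/2\rfloor$. For integers $|t|\le T$, let $\mathcal L_t$ be the Gaussian operator of format $\alpha[t]$ at scale $n$. The event $\Xi_t$ that all its coefficients have spectral norm at most $5$ has probability at least $1-2\ell e^{-n}$. On this event $\|\mathcal L_t\|_2^2\le\Lambda:=(25\ell)^2$.

On $\Xi_0$, the function $\sigma_{\min}(\mathcal L_0)$ is $Cn^{-1/2}$-Lipschitz in the Gaussian entries. Extend it with the same Lipschitz constant and with values in $[0,\sqrt\Lambda]$. Let $g$ be the mean of the extension. By (3),

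$$\mathbb P\big(|\sigma_{\min}(\mathcal L_0)-g|>x\big)\le2e^{-cnx^2}+Ce^{-n}.\tag{14}$$

For the first assertion it suffices to prove $g\le C\theta$. We may assume $g\ge C_1\log n/\sqrt n$, where $C_1\ge1$ is fixed below.

Let $d=\lfloor c_1\sqrt n\rfloor$. Let $P$ be the Chebyshev polynomial of degree $d$ for $[g^2/4,\Lambda]$, normalized by $P(0)=1$. It satisfies $|P|\le1$ on $[0,\Lambda]$ and $|P|\le2e^{-cgd}$ on $[g^2/4,\Lambda]$. Moreover, $|P(x)|\le(Cx)^d$ for $x\ge\Lambda$. Define

$$f(t)=\mathbb E\operatorname{tr}P(\mathcal L_t^*\mathcal L_t)^2.$$

If $\alpha[t]$ is not injective, then $f(t)\ge1$.

Expand the trace in the entries of the coefficients and apply Wick's formula. Each pairing contributes a constant times a product of matrix sizes, with one factor for each free summation index. Every size is affine in $t$. Hence $f$ agrees, at the integers in $[-T,T]$, with a polynomial of degree at most $d_1=8d+2$. We call this polynomial $f$ as well.

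By Cauchy–Schwarz and (3), the complement of $\Xi_t$ contributes at most $Cn^2C^de^{-n/2}\le Ce^{-n/4}$ to $f(t)$. For $t\le0$, we can obtain $\mathcal L_t$ from $\mathcal L_0$ by restricting the unknowns and enlarging the equations. Under this coupling $\sigma_{\min}(\mathcal L_t)\ge\sigma_{\min}(\mathcal L_0)$. Using (14) with $x=g/2$, we find at integer points that

$$|f|\le Cn^2\ \text{ on }[-T,T],\qquad|f|\le Cn^2e^{-c_2g\sqrt n}\ \text{ on }[-T,0].\tag{15}$$

Choose $c_1$ so that $d_1^2\le T/2$. On each of $[-T,0]$ and $[0,T]$, Markov's polynomial inequality gives $\max|f'|\le(2d_1^2/T)\max|f|\le\max|f|$. So (15) holds at all real points after doubling $C$. Bernstein's ellipse bound then gives

$$|f(z)|\le Cn^2e^{d_1|z|/T}\le Cn^2e^{C|z|/\sqrt n}\qquad(z\in\mathbb C).$$

Consider the disc $|z|<r$, with $r=c_3gn\le T$, slit along $(-r,0]$. At points of $(0,r/2]$, the harmonic measure of the slit is at least an absolute constant $c_4>0$. Since $\log|f|$ is subharmonic,

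$$|f(t)|\le Cn^2\exp\big((Cc_3-c_2c_4)\,g\sqrt n\big)\qquad(0<t\le r/2).$$

Choose $c_3$ small and then $C_1$ large, so that the right-hand side is below one. Then $\alpha[t]$ is injective for every integer $0\le t\le r/2$. Hence $\operatorname{sl}(\alpha)+1\ge r/2$, and so $g\le C\theta$.

It remains to treat the parameters. Let $Y_j=e_1e_1^T$ and let the other unknowns vanish. Each equation containing $Y_j$ gives a sum of at most $\ell$ outer products of independent Gaussian vectors. By Chebyshev's inequality, $\|\mathcal L(Y)\|\ge\gamma/2$ for all $j$, except with probability $C/n$. If $w$ is the largest weight in $\Omega$, then

$$\|\mathcal L\Omega^{1/2}\|_2\ge\gamma\sqrt w/2,\qquad\sigma_{\min}(\mathcal L\Omega^{1/2})\le\sqrt w\,\sigma_{\min}(\mathcal L).$$

The eigenvalues of the iteration map are $1-\mu\sigma^2$, where $\sigma$ ranges over the singular values of $\mathcal L\Omega^{1/2}$. So $\rho(\mu,\omega)\le1$ forces $\mu w\le8/\gamma^2$. In that case $\rho(\mu,\omega)\ge1-\mu w\,\sigma_{\min}(\mathcal L)^2\ge1-C\theta^2$. ∎

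**Corollary 4.1.** *Fix a pattern and $\gamma>0$. Let $\alpha_n$ be injective formats with entries in $[\gamma n,n]$. The following are equivalent.*

*(a) $\liminf_n\operatorname{sl}(\alpha_n)/n>0$.*

*(b) For every $\varepsilon\in(0,1]$ there are fixed parameters $\mu,\omega$ and $\rho_0<1$ such that, for all centres, the $\varepsilon$-perturbed systems satisfy $\rho(\mu,\omega)\le\rho_0$ with probability tending to one.*

*(c) For some $\rho_0<1$, the Gaussian systems satisfy $\liminf_n\mathbb P\big(\inf_{\mu,\omega}\rho(\mu,\omega)\le\rho_0\big)>0$.*

*Proof.* Theorem 4.1 gives (a)⇒(b), and (b)⇒(c) is immediate. If (a) fails, Theorem 4.2 contradicts (c) along a subsequence. ∎

**Remark 4.1.** The authors of [1] propose optimizing the relaxation factors and varying the step size. Theorem 4.2 covers optimal fixed factors. Suppose instead that the parameters vary, but each step obeys the stability condition $\mu\|\mathcal L\Omega^{1/2}\|_2^2\le2$. Then $\|\mathcal L(Y(k)-Y^*)\|$ does not increase. On the event of the theorem, take a unit least singular vector as initial error. Each step moves the iterate by at most $C\theta$, so halving the error still takes at least $c/\theta$ steps.

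## 5. Examples

The following examples are exact consequences of the results above.

**Example 5.1.** Consider Equation (1) with all sizes in $[n/2,n]$. Let $E=\sum_im_in_i-\sum_jr_js_j\ge0$ be the surplus of scalar equations. For $0\le t\le\min_i\{m_i,n_i\}$,

$$tn\le\chi(\alpha[t])-\chi(\alpha)\le3(p+q)tn.$$

Corollary 3.1 therefore gives

$$\Big\lfloor\frac{E}{3(p+q)n}\Big\rfloor\le\operatorname{sl}(\alpha)\le\frac En .$$

In this range, the conditions of Corollary 4.1 hold exactly when $E/n^2$ stays bounded away from zero. For instance, one $100k\times100k$ unknown and one $101k\times100k$ equation suffice.

If $E=0$, the slack is zero. This is the case when $p=q$ and all matrices are $n\times n$, as in the experiments of [1]. For Gaussian coefficients, with high probability, every fixed parameter choice then needs at least $cn/\log^2n$ steps to halve some initial error.

**Example 5.2.** Counting equations is not enough in general. Take (1) with $p=q=1$ and $\alpha=(2k,2k;k,8k)$. There are twice as many scalar equations as unknowns. The format is injective: choose $\mathbf B_1=I_{8k}$, $A_{11}=(I_k\ \ 0)$ and $C_{11}=(0\ \ I_k)$.

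In the format $\alpha[1]$, however, there are always nonzero vectors $x,y$ with

$$A_{11}x=C_{11}\overline x=0,\qquad E_{11}y=G_{11}\overline y=0.$$

Then $\mathcal L(xy^T)=0$, so $\operatorname{sl}(\alpha)=0$. By Theorem 4.2, with high probability the Gaussian system needs at least $ck/\log^2k$ steps for some initial error, despite its large surplus of equations.

## 6. Concluding remarks

For a fixed pattern and comparable sizes, the RGI algorithm has a size-independent rate on all randomly perturbed systems exactly when the slack is proportional to the size. The slack is determined by Theorem 3.1 and Lemma 2.1(c), and it does not change when conjugations are erased. In the favourable case the unrelaxed iteration already has such a rate. In the other case no choice of fixed relaxation factors produces one.

The results have three limitations. The constants in Theorem 4.1 depend on $\delta$ and have not been optimized. We give no upper bound on the iteration count when the slack is $o(n)$. Finally, the coefficient matrices are perturbed independently, so perturbations that preserve repeated coefficients, as in Lyapunov equations, are not covered.
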